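# The Price of Adaptation over Nested Convex Classes in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines how much accuracy is lost by not knowing which of several descriptions of a regression function is correct, for instance how close the function is to a parametric model. The design is fixed and arbitrary, the noise is Gaussian with known variances, and the error is measured in an arbitrary separable seminorm. The descriptions are convex classes that share a point and form one or finitely many nested sequences. We show that prescribed risks on these classes are simultaneously attainable, up to a constant factor, if and only if each is attainable on its own and no pair of functions violates a two-point inequality of Brown–Low type. The factor depends only on the moment of the loss and the number of nested sequences. When the two-point term dominates, it gives the exact asymptotic constant. Characterizations of this kind were previously available for a single linear functional. We apply the result to a linear global model of unknown quality, and compute in closed form the price of adaptation under integrated squared error for a design with a sparse end.

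**Keywords:** Adaptive estimation, Global information, Modulus of continuity, Constrained risk inequality, Sparse design, Exact constant.

## 1 Introduction

A crude parametric model is valuable where data are scarce and harmful where it is wrong. Hierarchical local regression (HLR), proposed by Sadegh & Öjelund (n.d.), therefore pulls a local fit towards a parametric *attraction surface*, by an amount that reflects the estimated quality of that surface. Hjort (2026) develops a related local Bayesian scheme. The aim is to be as accurate as the parametric fit when the model is right, and as accurate as the best nonparametric fit when it is not. Whether any predictor can do both depends on the design and on where predictions are needed. Since the quality of the surface is learned from dense regions and used in sparse ones, the question should be answered for arbitrary designs and general measures of error.

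This is an instance of the problem of adaptation, and two extreme cases are well understood. If squared error is averaged over the design, adaptation is essentially free, because predictors can be aggregated (Nemirovski, 2000). If the error is measured at one point, adaptation usually costs a logarithmic factor (Lepski, 1990). The obstruction is a two-point inequality: a predictor that is very accurate at one function must be inaccurate at another that is hard to distinguish from it (Bickel, 1983; Brown & Low, 1996). For a single linear functional, Cai & Low (2005a) showed that this inequality determines the price of adaptation between convex classes up to constants. They introduced for this purpose a between-class version of the modulus of continuity of Donoho (1994). Exact constants for linear functionals on particular scales of classes were found by Lepski & Spokoiny (1997) and Klemelä & Tsybakov (2001).

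For other losses, the price has been found case by case. Examples are shrinking intervals (Cai & Low, 2005b), severely ill-posed problems (Tsybakov, 2000), and multi-source transfer (Chakraborty & Maity, 2026). Armstrong, Kline, & Sun (2023) study it for a scalar parameter under misspecification. The method of Lepski (1991) applies to general losses, but it needs tail bounds for the individual predictors and does not come with a matching lower bound. The closest general result is that of Juditsky & Nemirovski (2022), who treat unions of convex sets under seminorm losses. Their bounds concern the error at a fixed confidence level and lose factors that are logarithmic in the number of classes. To our knowledge, no condition that is both necessary and sufficient has been given for a general loss.

We give such a condition for nested convex classes, and for finitely many nested sequences with a common point. Once the minimax risks of the individual classes are accounted for, the two-point inequality is the only obstruction to adaptation, whatever the design and the seminorm. When it is the dominant obstruction, it is sharp including the constant. This is not what the theory of a single class suggests: for integrated losses, two-point bounds typically fail to give even the minimax rate.

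The difficulty is that a predictor tuned to a large class must be wrong very rarely if it is not to spoil the risk on a small class. A minimax predictor carries no such guarantee, and the usual remedy of splitting the data and taking a median can multiply its whole risk by a logarithmic factor. We instead run it on many randomly perturbed copies of the data. Gaussian concentration shows that the first accurate output appears very early in the resulting list. Linear tests then choose from the lists, at a cost governed by the modulus alone. Splitting Gaussian data by adding and subtracting noise is standard (Nemirovski, 2000). Selection by pairwise tests goes back to Le Cam and to Birgé (2006), and testing convex pieces around preliminary estimates is the device of Juditsky & Nemirovski (2022). Our bound on the position in the list is akin to reverse hypercontractivity (Borell, 1982). Its use to remove the logarithmic loss is the main new step.

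Section 2 formulates the problem, states the theorem, and defines the predictor. Section 3 applies the theorem to an attraction surface of unknown quality and to a design with a sparse end. Section 4 lists limitations and open questions. Proofs are collected in the appendices.

## 2 Motivation and Formulation

We observe $y_i=\phi(\boldsymbol x_i)+\sigma_i\xi_i$, $i=1,\dots,N$. The points $\boldsymbol x_i$ are fixed, the $\sigma_i>0$ are known, and the $\xi_i$ are independent standard normal variables. After dividing by $\sigma_i$, this reads

$$Y=A\phi+\xi,\qquad \xi\sim\mathcal N(0,I_N),\tag{2.1}$$

where $\phi$ belongs to a real vector space $V$ and $A:V\to\mathbb R^N$ is linear. Nothing else about $A$ is used. The Euclidean norm is denoted by $|\cdot|$.

Error is measured by a seminorm $\|\cdot\|$ under which $V$ is separable. It may be the absolute value at one point, an $L_q$ norm with respect to any distribution of future inputs, a supremum norm on continuous functions, or a norm of a derivative. Predictors are Borel, take values in $V$, and may be randomized. For a fixed $p\ge1$, the risk is

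$$R(\hat\phi,\phi)=\big(E_\phi\|\hat\phi-\phi\|^p\big)^{1/p}.$$

We write $C_p$ for constants that depend only on $p$.

**Local and global assumptions:** Information about $\phi$ is expressed by convex sets $K_j\subset V$. A bound on a Hölder seminorm is a convex constraint. So is the requirement $|\phi(\boldsymbol x)-f(\boldsymbol x;\boldsymbol\theta)|\le\eta(\boldsymbol x)$ for some $\boldsymbol\theta$ and all $\boldsymbol x$, when $f$ is linear in $\boldsymbol\theta$. Approximate symmetry and monotonicity are further examples.

We assume that the classes have a common point and can be arranged in $w$ *chains*, a chain being a family that is totally ordered by inclusion. Nested classes correspond to $w=1$, and any $w$ classes form $w$ chains. Each class is given a target risk $\rho_j>0$, and only finitely many targets lie below any given bound. The smallest factor by which all targets can be met is

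$$\Lambda=\inf_{\hat\phi}\ \sup_j\ \sup_{\phi\in K_j}\frac{R(\hat\phi,\phi)}{\rho_j}.\tag{2.2}$$

**Two obstructions:** Let $r_j=\inf_{\hat\phi}\sup_{\phi\in K_j}R(\hat\phi,\phi)$ be the minimax risk of $K_j$. For $t\ge0$, the between-class modulus is

$$\Omega_{ij}(t)=\sup\{\|\phi-\psi\|:\ \psi\in K_i,\ \phi\in K_j,\ |A(\phi-\psi)|\le t\}.$$

Put

$$t_{ij}=\sqrt{2p\,|\log(\rho_j/\rho_i)|},\qquad t_w=\sqrt{1+\log w},$$

and define

$$\lambda=\sup_{\rho_i\le\rho_j}\frac{\Omega_{ij}(t_{ij})}{\rho_j},\qquad 
\mu=\sup_{\rho_i\le\rho_j}\frac{\max\{r_j,\Omega_{ij}(t_w)\}}{\rho_j}.\tag{2.3}$$

The suprema run over pairs $(i,j)$, including $i=j$. The number $\lambda$ is the two-point obstruction, and it involves only deterministic extremal problems. For one chain with targets that increase along it, $\mu$ lies between $\sup_jr_j/\rho_j$ and $4\sup_jr_j/\rho_j$, by (A.2) below. It then simply compares each target with the corresponding minimax risk.

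**Theorem 1** *Under the assumptions above, $\mu\le4t_w\Lambda$. If $\lambda$ or $\mu$ is infinite, so is $\Lambda$. Otherwise, for every $0<\varepsilon\le1$,*

$$|\Lambda-\lambda|\le\varepsilon\lambda+C_p\,\varepsilon^{-3/2}\mu.\tag{2.4}$$

*In particular,*

$$\frac{\lambda+\mu}{C_p\,t_w}\le\Lambda\le C_p(\lambda+\mu),\tag{2.5}$$

*and $\Lambda/\lambda\to1$ along any sequence of problems with fixed $p$ in which $\mu/\lambda\to0$.*

**Proof:** See Appendix A.

The constants do not depend on the design, the dimension of the explanatory variable, the seminorm, or the number of classes in a chain.

**Remark 1** The proof also holds for $N=\infty$, with $A$ mapping into $\ell^2$. Inner products with the data are then almost surely convergent series, of which only countably many are used, and likelihood ratios are given by the Cameron–Martin formula. White noise models and linear inverse problems are thus included.

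**Remark 2** The argument $t_w$ in (2.3) cannot be replaced by 1. Let $p=2$, let the classes be the $w$ coordinate axes of Euclidean $\mathbb R^w$, and take $A=I$ and $\rho_j=1$. Then $\lambda=0$, $r_j=1$ and $\Omega_{ij}(1)=1$. However, $\Lambda$ is the minimax risk for vectors with one nonzero entry, which has order $\sqrt{\log w}$ (Donoho & Johnstone, 1994).

**Remark 3** Convexity cannot be dropped. The following example is modeled on Efromovich & Low (1996). Let $p=2$, $\phi=(\theta,u)\in\mathbb R^N\times\mathbb R$, $A\phi=\theta$ and $\|\phi\|=|u|$. Take $K_0=\{0\}$ and $K_1=\{(\theta,|\theta|)\}$, with targets $N^{-3/4}$ and $N^{1/4}$. Here $\Omega_{ij}(t)\le t$, and the estimator $(|Y|^2-N)_+^{1/2}$ has risk $O(N^{1/4})$. Hence $\lambda$ and $\mu$ are bounded.

Now draw $\theta$ uniformly from the sphere of radius $h=(4N\log N)^{1/4}$. The likelihood ratio of this mixture against $\theta=0$ has second moment at most $e^{h^4/(2N)}=N^2$. If an estimator meets both targets within a factor $\Lambda'$, then under the mixture $E|\hat u|\le\Lambda'N^{1/4}$ by Cauchy–Schwarz, and also $E|\hat u-h|\le\Lambda'N^{1/4}$. Thus $\Lambda\ge(\log N)^{1/4}/\sqrt2$.

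**Prediction:** We now define the predictor that gives the upper bound in (2.4). Fix $0<\varepsilon\le1/10$ and translate the common point of the classes to 0. If $\mu=0$, replace it by an arbitrarily small positive number.

*Thinning.* Cut the axis of $\log\rho$ into intervals of length $\log(1+\varepsilon)$. For each chain and each interval, keep only the largest class whose target falls there.

*Splitting.* With an independent $Z\sim\mathcal N(0,I_N)$, put

$$Y_1=Y+\varepsilon^{-1/2}Z,\qquad Y_2=Y-\varepsilon^{1/2}Z.$$

These are independent observations of $A\phi$, with noise variances $s_1^2=1+1/\varepsilon$ and $1+\varepsilon$.

*Lists.* Let $s_2=s_1/\varepsilon$, $s^2=s_1^2+s_2^2$ and $b_j=8s\mu\rho_j$. Choose predictors $T_j$ such that

$$P\big(\|T_j(A\phi+s\xi)-\phi\|\le b_j\big)\ge3/4\qquad\text{for all }\phi\in K_j.\tag{2.6}$$

A rescaled, nearly minimax predictor for $K_j$ will do. With independent standard normal vectors $Z_{jm}$, and independent randomization in each call of $T_j$, form

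$$\psi_{jm}=T_j(Y_1+s_2Z_{jm}),\qquad m=1,2,\dots.$$

The *cell* $c=(j,m)$ is the convex set $B_c=\{\phi\in K_j:\|\phi-\psi_{jm}\|\le b_j\}$. Empty cells are discarded.

*Tests.* For cells $c$ and $c'$, let $d_{cc'}$ be the Euclidean distance between $AB_c$ and $AB_{c'}$. Let $e_{cc'}$ be the unit vector in the direction of the point of least norm in the closure of $AB_{c'}-AB_c$, with $e_{cc'}=0$ if $d_{cc'}=0$. Put

$$S_{cc'}=\langle e_{cc'},Y_2\rangle-\sup_{\phi\in B_c}\langle e_{cc'},A\phi\rangle .$$

With $a=10\sqrt{\log(w/\varepsilon)}$, the evidence against $c=(j,m)$ is measured by

$$D(c)=\sup_{c'=(j',m')}\Big(\frac{S_{cc'}}{\sqrt{1+\varepsilon}}-\varepsilon t_{jj'}-2\sqrt{\log m'}\Big)_+,\qquad 
U(c)=\frac{\big(D(c)+2\sqrt{\log m}-a\big)_+}{1+3\varepsilon}.\tag{2.7}$$

*Selection.* The prediction is the center $\psi_{jm}$ of a cell that minimizes

$$U(c)^2+2p(1+\varepsilon)\log\rho_j.\tag{2.8}$$

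Only finitely many cells have a value of (2.8) below any given bound. A minimizer therefore exists whenever some value is finite, and otherwise we predict 0. Ties are broken by a fixed enumeration.

Criterion (2.8) has the form of a posterior mode with prior weight $\rho_j^{-p(1+\varepsilon)}$ on the $j$th class. It plays the part that the marginal likelihood for the model quality plays in HLR.

## 3 Applications

### 3.1 An attraction surface of unknown quality

Let $f(\cdot;\boldsymbol\theta)\in V$ be linear in $\boldsymbol\theta$. Let $\mathcal G\subset V$ be a nonempty convex set of departures with $\mathcal G=-\mathcal G$, for example the functions with bounded Hölder seminorm and $|g|\le\eta$. For $0\le\tau\le1$, put

$$K_\tau=\{f(\cdot;\boldsymbol\theta)+\tau g:\ \boldsymbol\theta\in\mathbb R^q,\ g\in\mathcal G\}.$$

The unknown number $\tau$ is the quality of the surface. Write $r_\tau$ for the minimax risk of $K_\tau$, and assume $r_0>0$ and $r_1<\infty$. Define

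$$\omega_\tau(t)=\sup\{\|\phi\|:\phi\in K_\tau,\ |A\phi|\le t\},\qquad 
\rho^*_\tau=r_\tau+\omega_\tau\Big(\sqrt{\log(r_\tau/r_0)}\Big).\tag{3.1}$$

**Proposition 1** *For every design and every seminorm as in Section 2, the following hold.*

*(a) One predictor satisfies $\sup_{\phi\in K_\tau}R(\hat\phi,\phi)\le C_p\rho^*_\tau$ for all $\tau\in[0,1]$.*

*(b) If a predictor satisfies $R(\hat\phi,0)\le Br_0$ with $B\ge1$, then for all $\tau\in[0,1]$,*

$$\sup_{\phi\in K_\tau}R(\hat\phi,\phi)\ge\frac{\rho^*_\tau}{C_p(1+\sqrt{\log B})}.$$

**Proof:** See Appendix B.

Since $\rho_0^*\le5r_0$, the predictor in (a) has parametric accuracy when the surface is correct. Among predictors with this property it is optimal, up to constants, at every level of misspecification at once. The benefits of the global and the local approach can be had together exactly when the second term in (3.1) is at most of the order of the first.

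Both classical cases follow. Suppose that $\|\phi\|=|A\phi|/\sqrt N$ is the error at the design points. Then $\omega_\tau(t)\le t/\sqrt N$ and $r_0\ge1/(4\sqrt N)$, so $\rho^*_\tau\le5r_\tau$. For the error at one point, $r_\tau$ is of the order of $\omega_\tau(1)$ (Donoho, 1994), and (3.1) gives Lepski's logarithmic penalty. In general, adaptation is free whenever $r_\tau/\omega_\tau(1)\ge\sqrt{\log(r_\tau/r_0)}$.

### 3.2 A design with a sparse end

In the windmill study of Sadegh & Öjelund (n.d.), predictions are needed at wind speeds that are seldom observed. A simple model of this situation takes

$$x_i=(i/N)^{1/(\alpha+1)},\qquad\sigma_i=\sigma,$$

for fixed $\alpha>0$ and $\sigma>0$. The design density $(\alpha+1)x^\alpha$ then vanishes at 0. Performance is measured by the mean integrated squared error (MISE) over $[0,1]$, so the sparse end counts fully. The attraction surface is an unknown constant, and $\mathrm{Lip}(L)$ denotes the $L$-Lipschitz functions on $[0,1]$. Rates for designs of this kind were studied by Antoniadis, Pensky, & Sapatinas (2014). The exact price of adaptation is expressed by

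$$M_N(L)=\frac{L^2}{3}\left(\frac{\alpha(\alpha+2)\,\sigma^2\log N}{L^2N}\right)^{3/(\alpha+3)}.\tag{3.2}$$

**Proposition 2** *Fix $0<L_1\le L_2<\infty$, let $L$ range over $[L_1,L_2]$, and let $N\to\infty$.*

*(a) If $\alpha\le3/2$, one sequence of predictors has MISE $O(1/N)$ on the constants and attains the order of the minimax MISE on every $\mathrm{Lip}(L)$.*

*(b) If $\alpha>3/2$, the minimax MISE on $\mathrm{Lip}(L)$ has order $N^{-3/(\alpha+3)}$. Every sequence of predictors whose maximal MISE on the constants is at most $N^{-1+o(1)}$ has maximal MISE at least $(1-o(1))M_N(L)$ on $\mathrm{Lip}(L)$.*

*(c) If $\alpha>3/2$ and $\beta_N\to\infty$, one sequence of predictors has MISE $O(\beta_N/N)$ on the constants and at most $(1+o(1))M_N(L)$ on $\mathrm{Lip}(L)$, uniformly in $L$.*

**Proof:** See Appendix B.

Thus there is a sharp threshold in the sparsity of the design. Up to $\alpha=3/2$, relying on the global model costs at most a constant factor. Beyond it, the cost is a fractional power of $\log N$, even though the loss is integrated. The exact constant is found without knowing the minimax constant of the Lipschitz class.

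## 4 Conclusion

For convex classes that share a point and form finitely many chains, we have reduced adaptation in Gaussian regression to two ingredients. One is the minimax risk of each class separately, and the other is a deterministic two-point modulus. The reduction holds at every sample size, for every fixed design and separable seminorm. It is asymptotically exact when the modulus dominates.

The theorem takes the minimax risks $r_j$ as given and does not compute them. Its predictor is a theoretical construction, and no claim is made about its running time. We have not shown that the empirical Bayes rule of HLR attains the bound (3.1), which now provides a benchmark for that rule. Unknown variances, random designs and non-Gaussian errors are not covered. For families with very many incomparable classes, (2.5) leaves a factor of order $\sqrt{\log w}$. Remarks 2 and 3 show that such families, and nonconvex classes, have obstructions that involve more than two functions.

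## References

Antoniadis, A., Pensky, M., & Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM: Probability and Statistics*, **18**, 1–41.

Armstrong, T. B., Kline, P., & Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pp. 511–528. Academic Press.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**, 273–325.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, **30**, 207–216.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, **180**, 225–234.

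Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, **24**, 2524–2535.

Cai, T. T. & Low, M. G. (2005a). On adaptive estimation of linear functionals. *The Annals of Statistics*, **33**, 2311–2343.

Cai, T. T. & Low, M. G. (2005b). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *The Annals of Statistics*, **33**, 184–213.

Chakraborty, A. & Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, **22**, 238–270.

Donoho, D. L. & Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, **99**, 277–303.

Efromovich, S. & Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *The Annals of Statistics*, **24**, 1106–1125.

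Hjort, N. L. (2026). Local Bayesian regression. arXiv:2602.22203.

Juditsky, A. & Nemirovski, A. (2022). Aggregating estimates by convex optimization. *Mathematical Statistics and Learning*, **5**, 55–116.

Klemelä, J. & Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *The Annals of Statistics*, **29**, 1567–1600.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, **35**, 454–466.

Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. *Theory of Probability and Its Applications*, **36**, 682–697.

Lepski, O. V. & Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *The Annals of Statistics*, **25**, 2512–2546.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Mathematics 1738*, pp. 85–277. Springer.

Sadegh, P. & Öjelund, H. (n.d.). Hierarchical local regression. Department of Mathematical Modeling, Technical University of Denmark.

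Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *Comptes Rendus de l'Académie des Sciences, Série I*, **330**, 835–840.

## Appendix A: proof of Theorem 1

Let $\Phi$ be the standard normal distribution function. We use the Gaussian isoperimetric inequality (Borell, 1975) in the following form. If a Borel set has standard Gaussian measure at least $1/2$, then the points within Euclidean distance $v$ of it have measure at least $\Phi(v)\ge1-e^{-v^2/2}$.

**Two facts about the modulus.** For $\kappa\ge1$, $t\ge0$ and $u\ge v>0$,

$$\Omega_{ij}(\kappa t)\le\kappa\,\Omega_{ij}(t),\qquad\Omega_{ij}(\kappa t+u)\le\kappa\,\Omega_{ij}(t)+\frac uv\,\Omega_{ij}(v).\tag{A.1}$$

Indeed, $K_j-K_i$ is convex and contains 0, which gives the first inequality. For the second, let $g\in K_j-K_i$ with $|Ag|\le\kappa t+u$. Then $g_1=tg/(\kappa t+u)$ and $g_2=vg/(\kappa t+u)$ lie in $K_j-K_i$. They satisfy $|Ag_1|\le t$, $|Ag_2|\le v$ and $g=\kappa g_1+(u/v)g_2$.

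Next, if $|A(\phi-\psi)|\le1$, then $\int\min(dP_\phi,dP_\psi)\ge2\Phi(-1/2)>1/2$. The triangle inequality gives $E_\phi\|\hat\phi-\phi\|+E_\psi\|\hat\phi-\psi\|\ge\|\phi-\psi\|/2$. Hence, for every predictor,

$$\Omega_{ij}(1)\le4\sup_{\phi\in K_i\cup K_j}R(\hat\phi,\phi).\tag{A.2}$$

Together with (A.1) and $r_j\le\Lambda\rho_j$, this proves $\mu\le4t_w\Lambda$.

**The lower bound.** This is a form of the inequality of Brown & Low (1996). Suppose that $\Lambda<\infty$, and let $\hat\phi$ meet all targets within a factor $\Lambda'>\Lambda$. Fix $0<\varepsilon\le1/2$ and define $z>1$ by $(1+\varepsilon^{-p})e^{-z^2/2}=\varepsilon$. Take $\rho_i\le\rho_j$ and write $t=t_{ij}$.

Assume first that $t\ge2z$. Let $\psi\in K_i$ and $\phi\in K_j$ satisfy $u=|A(\phi-\psi)|\le t-2z$. For the event $F=\{\|\hat\phi-\psi\|>\varepsilon\Lambda'\rho_j\}$, Markov's inequality gives

$$P_\psi(F)\le\varepsilon^{-p}(\rho_i/\rho_j)^p=\varepsilon^{-p}e^{-t^2/2}.$$

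Under $\phi$, the logarithm of $dP_\phi/dP_\psi$ is $\mathcal N(u^2/2,u^2)$. It exceeds $u^2/2+uz$ with probability at most $e^{-z^2/2}$. Therefore

$$P_\phi(F)\le e^{-z^2/2}+e^{(u+z)^2/2}P_\psi(F)\le e^{-z^2/2}+\varepsilon^{-p}e^{((t-z)^2-t^2)/2}\le\varepsilon .$$

Outside $F$ we have $\|\hat\phi-\phi\|\ge\|\phi-\psi\|-\varepsilon\Lambda'\rho_j$. It follows that

$$\Lambda'\rho_j\ge(1-\varepsilon)\big(\|\phi-\psi\|-\varepsilon\Lambda'\rho_j\big),$$

and so $\Omega_{ij}(t-2z)\le(1+3\varepsilon)\Lambda'\rho_j$. By (A.1),

$$\Omega_{ij}(t)\le(1+3\varepsilon)\Lambda'\rho_j+2z\mu\rho_j .$$

If $t<2z$, the same bound follows from (A.1) alone. Letting $\Lambda'\downarrow\Lambda$ gives

$$\lambda\le(1+3\varepsilon)\Lambda+2z\mu,\qquad z\le C_p\sqrt{\log(1/\varepsilon)}.\tag{A.3}$$

In particular, $\lambda$ and $\mu$ are finite when $\Lambda$ is.

**Preparations for the upper bound.** Let $\lambda$ and $\mu$ be finite and $0<\varepsilon\le1/10$. Each original class is contained in a retained class whose target is at most $1+\varepsilon$ times larger. It thus suffices to treat the retained classes, at the cost of a factor $1+\varepsilon$.

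Each interval of length $\log(1+\varepsilon)\ge\varepsilon/2$ in the thinning step contains at most $w$ retained values of $\log\rho$. Hence, for every $j$,

$$\sum_{j'}e^{-\varepsilon^2t_{jj'}^2/2}\le w\Big(1+2\sum_{k\ge0}e^{-k\varepsilon^3/2}\Big)\le12w\varepsilon^{-3}.\tag{A.4}$$

To obtain (2.6), take a predictor $T$ with risk at most $\frac32\mu\rho_j$ on $K_j$ in the model (2.1). If $\phi\in K_j$, then $\phi/s\in K_j$, by convexity. So $y\mapsto sT(y/s)$ has risk at most $\frac32s\mu\rho_j$ on $K_j$ at noise level $s$. Round its values to a countable dense subset of $V$, keeping the risk below $2s\mu\rho_j$, and call the result $T_j$. Markov's inequality gives (2.6). There are now only countably many possible cells, so all quantities in (2.7) and (2.8) are measurable. Note also that $s\le2\varepsilon^{-3/2}$.

From now on, fix a retained class $K_j$ and the true function $\phi\in K_j$.

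**The first accurate entry of the list.** Let $M$ be the first $m$ with $\|\psi_{jm}-\phi\|\le b_j$. We claim that for every $v>0$,

$$P\Big(2\sqrt{\log M}>4\sqrt{\log(1/\varepsilon)}+3\varepsilon v\Big)\le2e^{-v^2/2}.\tag{A.5}$$

Put $h(y)=P(\|T_j(y+s_2Z')-\phi\|\le b_j)$, where $Z'$ is standard normal. The likelihood ratio between $\mathcal N(y',s_2^2I)$ and $\mathcal N(y,s_2^2I)$ has second moment $\exp(|y-y'|^2/s_2^2)$. By Cauchy–Schwarz,

$$h(y)\ge h(y')^2\exp\big(-|y-y'|^2/s_2^2\big).$$

By (2.6), $Eh(Y_1)\ge3/4$. So the set $G=\{h\ge1/2\}$ contains $Y_1$ with probability at least $1/2$. By isoperimetry, $Y_1$ is within distance $s_1v$ of $G$ except with probability $e^{-v^2/2}$. When it is, $s_1/s_2=\varepsilon$ gives

$$h(Y_1)\ge\tfrac14e^{-\varepsilon^2v^2}.$$

Given $Y_1$, the variable $M$ is geometric with success probability $h(Y_1)$. For $n=\lceil2v^2e^{\varepsilon^2v^2}\rceil$ we thus obtain

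$$P(M>n)\le e^{-v^2/2}+\exp\big(-\tfrac n4e^{-\varepsilon^2v^2}\big)\le2e^{-v^2/2}.$$

Since $v^2\le\varepsilon^{-2}e^{\varepsilon^2v^2}$, we have $n\le\varepsilon^{-3}e^{2\varepsilon^2v^2}$. This proves (A.5). In particular, $M$ is finite almost surely, and the cell $c^*=(j,M)$ contains $\phi$.

**The evidence against the true cell.** Condition on all the lists, which are independent of $Y_2$. Because $\phi\in B_{c^*}$,

$$S_{c^*c'}\le\langle e_{c^*c'},Y_2-A\phi\rangle .$$

The right side is a centered normal variable with variance at most $1+\varepsilon$. A union bound over $c'$, using (A.4) and $\sum m^{-2}\le2$, gives

$$P(D(c^*)>v)\le24w\varepsilon^{-3}e^{-v^2/2}.\tag{A.6}$$

Write $U=U(c^*)$ and $\ell=\sqrt{\log(w/\varepsilon)}$. For $u\ge0$, apply (A.5) and (A.6) with $v=u+4\ell$. The two exceptional events have total probability at most

$$25w\varepsilon^{-3}(\varepsilon/w)^8e^{-u^2/2}\le\varepsilon^2e^{-u^2/2}.$$

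Outside them,

$$D(c^*)+2\sqrt{\log M}\le4\ell+(1+3\varepsilon)(u+4\ell)\le a+(1+3\varepsilon)u .$$

Consequently

$$P(U>u)\le\varepsilon^2e^{-u^2/2}\qquad\text{for all }u\ge0.\tag{A.7}$$

Put $W=\exp\{(\frac12-\frac\varepsilon4)U^2/p\}$. Integrating (A.7) gives

$$EW^p\le1+\varepsilon^2\int_0^\infty u\,e^{-\varepsilon u^2/4}\,du=1+2\varepsilon.\tag{A.8}$$

**The selected cell.** Let $\hat c=(\hat\jmath,\hat m)$ minimize (2.8). Write $\hat U=U(\hat c)$, $t=t_{j\hat\jmath}$ and $\bar\rho=\max(\rho_j,\rho_{\hat\jmath})$. Compare the values of (2.8) at $\hat c$ and $c^*$.

If $\rho_{\hat\jmath}\le\rho_j$, then $\hat U^2\le U^2+(1+\varepsilon)t^2$. Otherwise $\hat U^2+(1+\varepsilon)t^2\le U^2$, and $(\bar\rho/\rho_j)^p=e^{t^2/2}$. In both cases,

$$\hat U\le U+(1+\varepsilon)t,\qquad\frac{\bar\rho}{\rho_j}\le\exp\frac{U^2}{2p(1+\varepsilon)} .$$

We have $\frac1{2(1+\varepsilon)}+\frac\varepsilon8\le\frac12-\frac\varepsilon4$ and $U\le\sqrt{8p/\varepsilon}\,e^{\varepsilon U^2/(8p)}$. It follows that

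$$\bar\rho\le\rho_jW,\qquad U\bar\rho\le\sqrt{8p/\varepsilon}\;\rho_jW.\tag{A.9}$$

By convexity, every point of $AB_{c'}-AB_c$ has inner product at least $d_{cc'}$ with $e_{cc'}$. Since $e_{c'c}=-e_{cc'}$, this gives

$$S_{cc'}+S_{c'c}=\inf_{\psi\in B_{c'}}\langle e_{cc'},A\psi\rangle-\sup_{\psi\in B_c}\langle e_{cc'},A\psi\rangle\ge d_{cc'} .$$

Apply this to $c^*$ and $\hat c$, and use (2.7):

$$d_{c^*\hat c}\le\sqrt{1+\varepsilon}\,\big\{(1+3\varepsilon)(U+\hat U)+2a+2\varepsilon t\big\}<(1+8\varepsilon)t+3(U+a).$$

So there are $\phi'\in B_{c^*}\subset K_j$ and $\psi'\in B_{\hat c}\subset K_{\hat\jmath}$ with $|A(\phi'-\psi')|$ less than the right side. Note that $t_w\le a\le10t_w\sqrt{\log(1/\varepsilon)}$. By (A.1) with $v=t_w$, and by (2.3),

$$\|\phi'-\psi'\|\le\bar\rho\,\Big\{(1+8\varepsilon)\lambda+\big(3U+30\sqrt{\log(1/\varepsilon)}\big)\mu\Big\}.$$

The prediction is within $b_{\hat\jmath}$ of $\psi'$, and $\phi$ is within $2b_j$ of $\phi'$. These radii add up to at most $48\varepsilon^{-3/2}\mu\bar\rho$. With (A.9) we obtain

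$$\|\hat\phi-\phi\|\le\rho_jW\big\{(1+8\varepsilon)\lambda+C_p\varepsilon^{-3/2}\mu\big\}.$$

Take $p$th moments, use (A.8), and restore the factor lost in thinning. This gives

$$\Lambda\le(1+\varepsilon)(1+2\varepsilon)\big\{(1+8\varepsilon)\lambda+C_p\varepsilon^{-3/2}\mu\big\}\le(1+20\varepsilon)\lambda+C_p\varepsilon^{-3/2}\mu.\tag{A.10}$$

Replacing $\varepsilon$ by $\varepsilon/20$ in (A.3) and (A.10) proves (2.4). The same two inequalities with a fixed $\varepsilon$, together with $\mu\le4t_w\Lambda$, prove (2.5). The last assertion follows by dividing (2.4) by $\lambda$ and letting first $\mu/\lambda$ and then $\varepsilon$ tend to zero. ∎

## Appendix B: proofs of Propositions 1 and 2

**Proof of Proposition 1.** The function $\omega_\tau$ is the modulus between $\{0\}$ and $K_\tau$. It therefore satisfies (A.1), and $\omega_\tau(1)\le4r_\tau$ by (A.2). Put $x_\tau=\sqrt{\log(r_\tau/r_0)}$. Both $x_\tau$ and $\rho^*_\tau$ are nondecreasing in $\tau$, and

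$$r_0\le\rho_\tau^*\le(5+4x_\tau)r_\tau\le9r_0e^{2x_\tau^2}.$$

(a) Take the $\rho^*_\tau$ as targets. For $\tau'\le\tau$, the last display gives $t_{\tau'\tau}\le C_p(1+x_\tau)$. By symmetry and convexity, $K_\tau-K_{\tau'}\subset2K_\tau$, so $\Omega_{\tau'\tau}\le2\omega_\tau$. Now (A.1) yields $\Omega_{\tau'\tau}(t_{\tau'\tau})\le C_p\rho^*_\tau$. Hence $\lambda+\mu\le C_p$ for every finite subfamily, and Theorem 1 gives (a) on that subfamily.

It remains to pass to all $\tau$. We have $K_\tau=2K_{\tau/2}$. Also, $Y/2+(\sqrt3/2)Z$ is an observation of $\phi/2$ in the model (2.1). Thus $r_\tau\le2r_{\tau/2}$, $\omega_\tau\le2\omega_{\tau/2}$ and $x_\tau\le x_{\tau/2}+1$. These imply $\rho^*_\tau\le10\rho^*_{\tau/2}$.

For $k\ge0$, let $\tau_k=\sup\{\tau\le1:\rho^*_\tau\le2^k\rho_0^*\}$. These numbers take finitely many values, and $\rho^*_{\tau_k}\le10\cdot2^k\rho^*_0$. Given $\tau$, choose the least $k$ with $\rho^*_\tau\le2^k\rho^*_0$. Then $K_\tau\subset K_{\tau_k}$ and $\rho^*_{\tau_k}\le20\rho^*_\tau$. So the predictor for the subfamily $\{K_{\tau_k}\}$ satisfies (a).

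(b) Let $\bar R\ge r_\tau$ be the maximal risk on $K_\tau$, which we may assume finite. Apply Theorem 1 to the chain $\{0\}\subset K_\tau$ with targets $Br_0$ and $\bar R$. Here $\Lambda\le1$, so $\lambda\le C_p$.

If $\bar R\ge Br_0$, this says that $\omega_\tau(t)\le C_p\bar R$ for $t=\sqrt{2p\log(\bar R/(Br_0))}$. Otherwise the same bound holds with $t=0$, because $\omega_\tau(1)\le4\bar R$. In both cases $x_\tau\le t+1+\sqrt{\log B}$. By (A.1),

$$\omega_\tau(x_\tau)\le C_p\bar R+4(1+\sqrt{\log B})\bar R .$$

Together with $r_\tau\le\bar R$, this proves (b). ∎

**Proof of Proposition 2.** Here $p=2$. All estimates are uniform in $L\in[L_1,L_2]$. Write $r_L$ for the minimax risk of $\mathrm{Lip}(L)$ and $\omega_L$ for its modulus in the sense of (3.1). The minimax risk of the constants satisfies $r_0^2\asymp1/N$.

*The minimax risk.* Let $n=\lceil N^{1/3}\rceil$, and cut $[0,1]$ at the points $z_k=(k/n)^{3/(\alpha+3)}$. The $k$th bin has length $h_k\asymp z_k/k$. It contains $n_k\asymp Nz_k^{\alpha+1}/k\asymp h_k^{-2}$ design points. Averaging within bins gives MISE at most $\sum_kh_k(L^2h_k^2+\sigma^2/n_k)\asymp\sum_kh_k^3$.

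Conversely, place on each bin a tent function of slope $L$ with an independent random sign. The sum lies in $\mathrm{Lip}(L)$. The $k$th tent $g$ has $|Ag|=O(1)$ and $\int g^2\asymp h_k^3$. Given the other signs, the two-point bound shows that every predictor has expected squared error at least of order $h_k^3$ on that bin. Hence

$$r_L^2\asymp N^{-3/(\alpha+3)}\sum_{k\le n}k^{-3\alpha/(\alpha+3)}\asymp
\begin{cases}N^{-2/3},&\alpha<3/2,\\ N^{-2/3}\log N,&\alpha=3/2,\\ N^{-3/(\alpha+3)},&\alpha>3/2.\end{cases}\tag{B.1}$$

*The modulus.* Let $P$ have density $(\alpha+1)x^\alpha$, and put $x_0=0$. Each interval $(x_{i-1},x_i]$ has $P$-measure $1/N$. For $g\in\mathrm{Lip}(L)$, Minkowski's inequality gives

$$\Big|\Big(N\!\int g^2dP\Big)^{1/2}-\Big(\sum_ig(x_i)^2\Big)^{1/2}\Big|\le L\Big(\sum_i(x_i-x_{i-1})^2\Big)^{1/2}\le L\,x_1^{1/2}\to0.\tag{B.2}$$

For $0<h\le1$, let $g_h(x)=L(h-x)_+$. Then

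$$\int g_h^2\,dx=\frac{L^2h^3}3,\qquad\int g_h^2\,dP=\frac{2L^2h^{\alpha+3}}{(\alpha+2)(\alpha+3)} .$$

We claim that $g_h$ maximizes $\int g^2dx$ among all $g\in\mathrm{Lip}(L)$ with $\int g^2dP\le\int g_h^2dP$. The difference $|g|-g_h$ is nondecreasing on $[0,h]$ and nonnegative on $[h,1]$. So there is a point $x^*$ such that $g^2-g_h^2$ is nonpositive to its left and nonnegative to its right. Therefore

$$(x^*)^\alpha\int(g^2-g_h^2)\,dx\le\int(g^2-g_h^2)\,x^\alpha dx\le0 .$$

This proves the claim when $x^*>0$. When $x^*=0$, the constraint forces $g^2=g_h^2$. Combining the claim with (B.2), we find for $t^2\asymp\log N$ that

$$\omega_L(t)^2=(1+o(1))\,\frac{L^2}3\left(\frac{(\alpha+2)(\alpha+3)\,\sigma^2t^2}{2L^2N}\right)^{3/(\alpha+3)}.\tag{B.3}$$

*Part (a).* We have $\log(r_L/r_0)\asymp\log N$. For $\alpha\le3/2$, (B.1) and (B.3) give $\omega_L(\sqrt{\log(r_L/r_0)})=o(r_L)$. Apply Proposition 1(a) with $\mathcal G=\mathrm{Lip}(L_2)$.

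*Parts (b) and (c).* Let $\alpha>3/2$. Decreasing $\beta_N$ if necessary, assume $\beta_N=N^{o(1)}$. Consider the chain formed by the constants and the classes $\mathrm{Lip}(L)$, with $L$ in any finite nonempty subset of $[L_1,L_2]$. Take the targets $\rho_0^2=\beta_N/N$ and $\rho_L^2=M_N(L)$. By (B.1), $\mu\to0$.

For two Lipschitz classes, $t_{LL'}$ is bounded, so by (A.1) their contribution to $\lambda$ is $O(\mu)$. The modulus between the constants and $\mathrm{Lip}(L)$ is $\omega_L$, and

$$t_{0L}^2=2\log\frac{\rho_L^2}{\rho_0^2}=\Big(\frac{2\alpha}{\alpha+3}+o(1)\Big)\log N .$$

By (B.3) and (3.2), $\omega_L(t_{0L})/\rho_L\to1$. Thus $\lambda\to1$, and Theorem 1 gives $\Lambda\to1$.

Taking a grid that contains $L_2$ and has mesh tending to zero proves (c). For (b), use a single value of $L$. Choose $\beta_N\to\infty$ with $\beta_N=N^{o(1)}$ so that the given predictors have risk at most $\rho_0/2$ on the constants. Since $\Lambda\to1$, their maximal risk on $\mathrm{Lip}(L)$ must be at least $(1-o(1))\rho_L$. ∎
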